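# Towards the Limits of AP-Loss: Tight Conditional Bounds on Detection AP for Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The error-driven algorithm of Chen et al. drives the AP-loss of a linear model to zero on separable data. That loss counts every anchor on an object as correct, whereas benchmarks count one and treat the others as false positives. This paper determines how far the guarantee extends to the benchmark metric. We fix the features and boxes, exclude crowded objects, and assume that one linear model is perfect for both metrics, with a margin. If at most $k$ anchors per object can survive non-maximum suppression (NMS), the algorithm attains detection AP at least $1/k$. For every $k\ge2$ that the IoU thresholds allow, we prove that finding a linear model with AP above $1/k+\varepsilon$ is NP-hard. At the standard thresholds, it is NP-hard to reach 6% when 100% is attainable. Without NMS, we also treat arbitrary heads that score each anchor from its own features. Assuming local pseudorandom generators, the best test AP that can be guaranteed in polynomial time is $\Theta(1/\sqrt k)$, for any fixed polynomial sample size at least cubic in the problem size. Binarizing the scores of the same algorithm attains this order.

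## 1. Introduction

A one-stage detector scores a dense set of anchors, and several of them usually cover the same object. The AP-loss [1] trains these scores to rank all positive anchors above the background. Two arguments support it. Its objective resembles the evaluation metric, and its error-driven update provably reaches zero loss for a linear model on separable data.

The two notions of average precision differ, however. A benchmark credits each object once. Any further box on that object is a false positive unless NMS removes it. A model with zero AP-loss can therefore have poor detection AP.

It is natural to try to close this gap in training, by putting NMS inside the loss [3] or by assigning one positive anchor to each object [5]. One might then hope for a convergence theorem for the true metric: if some linear model detects perfectly with a margin, a suitable update should quickly find a good one.

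We show that no such theorem holds unless P = NP. In the worst case, the original update, which ignores duplicates entirely, is already optimal among polynomial-time methods for linear models. The proof turns the background anchors into inequality constraints on the weights. Under these constraints, every model that can be found efficiently gives the anchors of an object nearly equal scores.

Our contributions concern fixed features and boxes, uncrowded objects, and data separable with margin $\gamma$ for both metrics:

- If at most $k\ge2$ anchors per object can survive NMS, the error-driven algorithm guarantees AP $1/k$. For linear models, exceeding $1/k+\varepsilon$ is NP-hard for every $k$ that the IoU thresholds allow.
- With boundedly many anchors per object, AP $1$ is attainable in time $2^{O(1/\gamma^2)}$ times a polynomial. Under the Exponential Time Hypothesis (ETH), nearly the same exponent is needed merely to exceed $1/k+\varepsilon$.
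- Without NMS, binarizing the learned scores and breaking ties at random gives test AP at least $(1-o(1))\ln2/\sqrt k$. Assuming local pseudorandom generators, no efficiently learned per-anchor head improves on this by more than a factor that depends only on the exponent of the sample size.

## 2. Related Work

**Perceptron learning for AP:** Chaudhuri and Tewari [6] bound the cumulative AP-loss of ranking perceptrons. Chen et al. [1, 2] prove finite convergence of the error-driven update. In these results every positive item counts as correct.

**Duplicates in detection:** Henderson and Ferrari [3] train for AP after NMS. Hosang et al. [4] argue that removing duplicates requires a matching loss and joint processing of detections. Sun et al. [5] prove a perceptron convergence theorem for one-to-one assignment. It concerns one candidate set with one positive, under a step-size condition, and does not bound AP over many objects.

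**Hardness of learning:** The closest lower bounds we know concern learning from label proportions. Saket [7, 8] shows that it is NP-hard to find a halfspace giving the correct label count on more than a $1/q+o(1)$ fraction of bags of size at most $q$, even when some halfspace satisfies all bags. Our setting differs in three respects. (1) A wrong count need not mean low precision, since accepting two anchors of every object gives precision $1/2$. (2) Our bound for linear models is matched exactly by an existing algorithm. (3) Our bound for nonlinear heads places no restriction on their form.

Several tools are borrowed. Using all maps from a label set to $[k]$ follows Feige's partition systems [9]. Diakonikolas, Kane and Manurangsi derive margin lower bounds from near-linear PCPs [10] and guess the updates of an online learner [11], both for noisy classification. Reducing from local pseudorandom generators follows Daniely and Vardi [12].

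## 3. Method

### 3.1. Detection Task and Detection AP

We consider one class. Fix a matching threshold $\tau\in(0,1]$ and an NMS threshold $\nu\in[0,1]$. A dataset consists of images with $n\ge1$ objects and $M$ anchors in total. Anchor $i$ has a fixed axis-parallel box, used for both labelling and evaluation, and a feature vector $f_i$ with $\|f_i\|\le1$. All input numbers are rational.

An anchor *belongs* to an object in its image if their IoU is at least $\tau$. Such anchors form the positive set $\mathcal P$, and the others form the negative set $\mathcal N$. We always assume the data are *uncrowded*: each object has an anchor, no anchor belongs to two objects, and anchors of different objects in an image have IoU at most $\nu$.

A linear model gives scores $s_i=\langle\theta,f_i\rangle$. All anchors are sorted by decreasing score, with ties broken uniformly at random. NMS deletes an anchor if its IoU with an earlier survivor in the same image exceeds $\nu$. Thus $\nu=1$ means no NMS.

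The first survivor of each object is a true positive. If the $j$-th true positive has position $t_j$ among the survivors, the *detection AP* is

$$\mathrm{AP}=\frac1n\sum_j\frac{j}{t_j}.$$

All our results also hold for interpolated AP, which replaces $j/t_j$ by $\max_{j'\ge j}j'/t_{j'}$.

The *multiplicity* of a dataset is the largest number of anchors of one object with pairwise IoU at most $\nu$. Let $\kappa(\tau,\nu)$ be the supremum of the possible multiplicities. Without NMS it is infinite.

A dataset is *$\gamma$-separable* if there are a unit vector $\theta^*$ and one anchor per object, called its *winner*, such that

$$\langle\theta^*,f_i-f_j\rangle\ge\gamma$$

whenever $i\in\mathcal P$ and $j\in\mathcal N$, and whenever $i$ is a winner and $j$ is not. Then $\theta^*$ has zero AP-loss and detection AP $1$. The winners are not given to the learner.

### 3.2. Optimization Algorithm

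Let $H(x)=\mathbf 1_{x\ge0}$. Starting from $\theta=0$, with the whole dataset as one batch, the update of [1] is

$$\theta\leftarrow\theta+\sum_{i\in\mathcal P}\sum_{j\in\mathcal N}\frac{H(s_j-s_i)}{1+\sum_{r\ne i}H(s_r-s_i)}\,(f_i-f_j).\tag{1}$$

On $\gamma$-separable data it stops within $4M^4/\gamma^2$ steps, with every positive strictly above every negative [1, Appendix A1].

Let $b$ be the lowest final score of a positive. The *binarized head* assigns the score $H(\langle\theta,f\rangle-b)$ to a feature vector $f$. Its accepted anchors are all tied, so they are ranked in random order.

### 3.3. Analyses

**Linear models:** The following guarantee is elementary.

**Proposition 1.** *On a $\gamma$-separable dataset of multiplicity at most $k$, the output of (1) has $\mathrm{AP}\ge1/k$.*

Our main result is that no polynomial-time method improves it.

**Proposition 2.** *Fix $\tau,\nu$, an integer $k$ with $2\le k\le\kappa(\tau,\nu)$, and $\varepsilon>0$. Suppose a deterministic algorithm runs in time polynomial in the input length and $1/\gamma$, and finds a linear model with*

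$$\mathbb E\,\mathrm{AP}>1/k+\varepsilon$$

*on every $\gamma$-separable dataset of multiplicity at most $k$. Then P = NP. This holds even if every object has exactly $k$ anchors and every image has $O_{k,\varepsilon}(1)$ anchors.*

The expectation is over tie-breaking. A randomized algorithm succeeding with probability $2/3$ would give NP = RP. The statement concerns training AP, and it covers every loss, label assignment and optimizer. The proofs are in Appendices A1 and A2.

**Running time:** A small improvement costs almost as much as a perfect solution. Recall that ETH implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$.

**Proposition 3.** *Up to factors polynomial in the input length and $1/\gamma$:*

*(1) On $\gamma$-separable data with at most $K$ anchors per object, a linear model with $\mathrm{AP}=1$ can be found in time $(2K)^{4/\gamma^2}$.*

*(2) Under ETH, no deterministic algorithm performs the task of Proposition 2 in time $2^{(1/\gamma)^{2-\delta}}$, for any fixed $\delta>0$, even when $K=k$.*

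The proof is in Appendix A3.

**Nonlinear heads:** Now take $\nu=1$ and fix $k$. A *head* is any program, possibly randomized, that maps one feature vector to a score. It is run independently on each anchor. Since a head can memorize, we evaluate it on fresh data.

A *task of size $d$* is a distribution over images with at least one object, at most $d$ anchors, and at most $k$ anchors per object. Features lie in $\mathbb R^d$, and each input number has at most $d$ bits. Every finite collection of images from the support must be $(1/d)$-separable.

A learner receives $d^c$ independent images and outputs a head. Its *test AP* is the expected AP on $d$ fresh images. It is *efficient* if both the learner and the head run in time polynomial in $d$.

We use Assumption 2.1 of [12].

**Assumption (local pseudorandom generators).** *For every $a>1$ there are $\ell$ and $P:\{0,1\}^\ell\to\{0,1\}$ with the following property. Draw a uniform seed $w\in\{0,1\}^N$ and $N^a$ independent uniform $\ell$-tuples $S$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes the pairs $(S,P(w_S))$ from pairs $(S,b)$ with independent uniform bits $b$, with advantage above $1/3$.*

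**Proposition 4.** *Let $\nu=1$ and fix an integer $c\ge3$.*

*(1) For every $k$ and every task of size $d$, the binarized head has test AP at least $(1-o(1))\ln2/\sqrt k$, uniformly as $d\to\infty$.*

*(2) Under the assumption, there is a constant $C_c$ such that, for every $k$, no efficient learner has test AP at least $C_c/\sqrt k$ on all tasks of all sufficiently large sizes.*

Since $\ln2/\sqrt k>1/k$ for $k\ge3$, discarding the order of the positive scores improves the worst-case guarantee. The proof is in Appendix A4.

## 4. Examples

### 4.1. Standard Thresholds

Let $\tau=\nu=1/2$, as in the $\mathrm{AP}_{50}$ evaluation of [1]. Take the object $[0,6]^2$ and the eight intervals

$$[0,3],\ [1,4],\ [2,5],\ [3,6],\ [-2,4],\ [2,8],\ [-6,6],\ [0,12].$$

Each has IoU exactly $1/2$ with $[0,6]$, and any two have IoU at most $1/2$. Form the sixteen boxes $I\times[0,6]$ and $[0,6]\times I$.

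A box covering a fraction $g\ge1/2$ of the object has $3g-1$ times the object's area. Two boxes of different orientations therefore have IoU

$$\frac{gg'}{3g+3g'-2-gg'}\le\frac12,$$

where the inequality is equivalent to $3(1-g)(1-g')\le1$. Adding the object's own box gives $\kappa(1/2,1/2)\ge17$. Since $1/17<0.06$, reaching 6% with a linear model is NP-hard on separable data.

### 4.2. Localization Quality

Keep $\tau=\nu=1/2$, and suppose every positive box has IoU above $3/4$ with its object. Since $1-\mathrm{IoU}$ is a metric, the multiplicity is $1$, and update (1) reaches AP $1$.

This threshold is sharp. The boxes $[0,3]\times[0,4]$ and $[1,4]\times[0,4]$ have IoU $3/4$ with $[0,4]^2$ and IoU $1/2$ with each other. Using them in Appendix A2 makes it NP-hard for a linear model to exceed $1/2+\varepsilon$.

### 4.3. An Explicit Run

Let $k\ge2$. Up to a common scale, give object $j\in[n]$ one anchor with features $(1+j/n,\,k-1)$ and $k-1$ anchors with features $(1+j/n,\,-1)$. Choose boxes that all survive NMS, and add one negative with features $(0,0)$.

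The direction $(1,3/4)$ shows that these data are separable. Update (1) takes one step, in direction $(1,0)$, and stops. Then $t_j=k(j-1)+1$, so its AP tends to $1/k$ as $n\to\infty$.

## 5. Conclusion

For the benchmark metric on separable, uncrowded data, the error-driven update has the best polynomial-time guarantee for linear models unless P = NP. Without NMS, its binarized form is optimal in order among per-anchor heads, under the assumptions of Proposition 4.

These are worst-case results for fixed features, boxes and thresholds. They do not limit methods that improve localization or score several anchors jointly. We have not determined the best constant $C_c$.

## A1. Basic Bounds

*Proof of Proposition 1.* When (1) stops, all positives precede all negatives. As the data are uncrowded, the first anchor of each object survives NMS. Every survivor before the $j$-th true positive belongs to one of the $j-1$ objects already found, and each object has at most $k$ survivors. Hence $t_j\le k(j-1)+1\le kj$. ∎

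Write $T(t)$ for the number of true positives among the first $t$ survivors.

**Lemma 1.** *Let $a,\Delta\ge0$. If $T(t)\le at+\Delta n$ for all $t$, then*

$$\mathrm{AP}\le a+2\sqrt\Delta\qquad\text{and}\qquad\mathrm{AP}\le2a+2\Delta.$$

*Proof.* We have $j\le at_j+\Delta n$ and $t_j\ge j$. Therefore

$$j/t_j\le\min\{1,\,a+\Delta n/j\}\le a+\sqrt{\Delta n/j}.$$

The first bound follows from $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. For the second, use $j/t_j\le1$ when $j\le2\Delta n$, and $j/t_j\le2a$ otherwise. ∎

These bounds on $j/t_j$, capped at $1$, are nonincreasing in $j$. The lemma therefore holds for interpolated AP too. Our lower bounds on AP transfer because interpolation never decreases AP.

We also use the DKW inequality [14]. For $m$ independent uniform points of $[0,1]$, let $D$ be the supremum over $p$ of the absolute difference between $mp$ and the number of points in $[0,p]$. Then

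$$\Pr(D>x)\le2e^{-2x^2/m},\qquad\text{and hence}\qquad\mathbb ED\le2\sqrt m.\tag{2}$$

## A2. Hardness for Linear Models

This appendix proves Proposition 2.

### A2.1. Preliminary

A Label Cover instance is a bipartite multigraph $(U,V,E)$ with a possibly partial map $\pi_e:[R]\to[R]$ on each edge. A labelling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* is the largest fraction of edges satisfied by one labelling.

**Theorem (Moshkovitz and Raz [13]).** *For every fixed $\zeta>0$, there are a constant $R$ and a polynomial-time reduction from 3SAT with $m$ clauses to Label Cover with $N\le m^{1+o(1)}$ vertices. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\zeta$.*

Set

$$L=\lceil12/\varepsilon^2\rceil,\qquad\beta=\frac1{64L^3},\qquad\zeta=\frac\beta{4L}.$$

Take $R$ from the theorem, adding unused labels so that $R\ge\max\{k,L+3\}$. Then set

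$$\eta=\frac\beta{4R},\qquad\Lambda=\frac{2L+1}\eta,\qquad G=Lk^R.$$

All of these are constants, and $G\ge4kL^2$.

### A2.2. Construction

The vector $\theta$ has coordinates $x_{u,\sigma}$ and $y_{v,\sigma}$ for $u\in U$, $v\in V$ and $\sigma\in[R]$. We specify each feature vector by its score, which is a linear form in $\theta$.

There is one image for each edge $e=(u,v)$. Within it, write $x_\sigma=x_{u,\sigma}$, $y_\sigma=y_{v,\sigma}$ and $z=\sum_\sigma x_\sigma$.

**Positives.** There is one object for each *level* $l\in[L]$ and each map $h:[R]\to[k]$, giving $G$ objects. The anchors of this object are indexed by $a\in[k]$ and have scores

$$-l\,W_{h,a},\qquad\text{where}\quad W_{h,a}=\sum_{\sigma:\,h(\sigma)\ne a}x_\sigma.$$

**Negatives.** Consider the $3R+1$ linear forms

$$x_\sigma,\qquad y_\sigma,\qquad y_{\pi_e(\sigma)}-x_\sigma\quad(\sigma\in[R]),\qquad z-\sum_\sigma y_\sigma,\tag{3}$$

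where $y_{\pi_e(\sigma)}$ means $0$ if $\pi_e(\sigma)$ is undefined. For each form $g$ in (3), add $kG$ negatives with score

$$-(L+1)z-\Lambda g.$$

**Boxes.** Since $k\le\kappa(\tau,\nu)$, there is an object box with $k$ matching boxes of pairwise IoU at most $\nu$. Give each object a translate of this configuration. Place the translates and the negative boxes so that they are mutually disjoint. The data are uncrowded, and NMS deletes nothing.

Dividing all features by one constant puts them in the unit ball. This changes no ranking, so we work with the unscaled scores.

### A2.3. Separability

Suppose $\lambda$ satisfies every edge. Let $\theta$ be its indicator vector, which has norm $\sqrt N$. In every image $z=1$ and all forms (3) are nonnegative, so all negatives score at most $-(L+1)$.

In object $(l,h)$, the anchor $a=h(\lambda(u))$ scores $0$. Its other anchors score $-l\in[-L,-1]$. Thus the dataset is $\gamma$-separable with

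$$\gamma=c_0/\sqrt N,\tag{4}$$

where $c_0>0$ depends only on $k$ and $\varepsilon$.

### A2.4. Bound on AP

Now consider any instance and any $\theta$. In image $e$, let $A=\sum_\sigma|x_\sigma|$. Call $e$ *peaked* if $A>0$, $\max_\sigma x_\sigma\ge\beta A$, and

$$g\ge-\eta A\quad\text{for every form }g\text{ in (3)}.\tag{5}$$

Let $\Delta_e$ be the maximum, over all prefixes of the ranking of image $e$, of

$$(\text{number of true positives})-(\text{length})/k.$$

The empty prefix is included, so $0\le\Delta_e\le G$.

**Lemma 2.** *If $e$ is not peaked, then $\mathbb E\Delta_e\le2G/L$.*

*Proof.* There are three cases.

*Case 1: $A=0$.* All $kG$ positives score $0$. So do the $RkG\ge k^2G$ negatives arising from the forms $x_\sigma$. Select $k^2G$ of these negatives, and break ties using independent uniform numbers.

A prefix containing a positive includes exactly those tied anchors whose number is at most some $p\in[0,1]$. It has at most $kGp+D_1$ positives and at least $k^2Gp-D_2$ negatives, where $D_1,D_2$ are the deviations in (2). Therefore

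$$\mathbb E\Delta_e\le\mathbb ED_1+\mathbb ED_2/k\le4\sqrt{kG}\le2G/L.$$

*Case 2: $A>0$ and (5) fails.* Every positive scores at most $LA$. A form with $g<-\eta A$ supplies $kG$ negatives whose score exceeds

$$-(L+1)A+\Lambda\eta A=LA.$$

Any prefix containing a positive thus has length at least $kG$, and it has at most $G$ true positives. Hence $\Delta_e=0$.

*Case 3: $A>0$, (5) holds, and $\max_\sigma x_\sigma<\beta A$.* Since $x_\sigma\ge-\eta A$, we have $|x_\sigma|\le\beta A$ for every $\sigma$, and

$$\sum_\sigma x_\sigma^2\le\beta A^2,\qquad z\ge A-2R\eta A\ge A/2.$$

For uniformly random $h$, each $W_{h,a}$ has mean $\mu=(1-1/k)z\ge A/4$ and variance at most $\beta A^2/k$.

Call $h$ *regular* if $|W_{h,a}-\mu|<\mu/(2L)$ for all $a$. By Chebyshev's inequality and a union bound, the fraction of irregular maps is at most

$$k\cdot\frac{\beta A^2}k\cdot\frac{4L^2}{\mu^2}\le64\beta L^2=\frac1L.$$

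If $h$ is regular, all scores of object $(l,h)$ lie in the open interval of radius $\mu/2$ around $-l\mu$. These intervals are disjoint for different levels.

Say that a prefix *splits* an object if it contains some but not all of its anchors. The regular objects split by one prefix all have the same level, so there are at most $G/L$ of them. There are also at most $G/L$ irregular objects. Every other detected object contributes all $k$ of its anchors to the prefix. Hence $\Delta_e\le2G/L$. ∎

**Lemma 3.** *If more than a $1/L$ fraction of the edges are peaked, the instance has value greater than $\zeta$.*

*Proof.* Label each $u$ by a maximizer of $x_{u,\sigma}$. Label each $v$ randomly, with probabilities proportional to $|y_{v,\sigma}|$, or arbitrarily if these all vanish.

Consider a peaked edge, and let $\sigma$ be the label of $u$. By (5),

$$y_{\pi_e(\sigma)}\ge(\beta-\eta)A\ge\beta A/2>0.$$

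In particular, $\pi_e(\sigma)$ is defined. Again by (5),

$$\sum_{\sigma'}|y_{\sigma'}|\le\sum_{\sigma'}y_{\sigma'}+2R\eta A\le z+(2R+1)\eta A\le2A.$$

The edge is therefore satisfied with probability at least $\beta/4$. The expected fraction of satisfied edges exceeds $\beta/(4L)=\zeta$. ∎

### A2.5. The Reduction

A prefix of the full ranking restricts to a prefix in each image. Consequently

$$T(t)\le t/k+\sum_e\Delta_e.$$

Suppose at most a $1/L$ fraction of the edges are peaked. Since $n=G|E|$, Lemma 2 gives $\mathbb E\sum_e\Delta_e\le3n/L$. By Lemma 1 and Jensen's inequality,

$$\mathbb E\,\mathrm{AP}\le1/k+2\sqrt{3/L}\le1/k+\varepsilon.\tag{6}$$

Given a formula, build the dataset and run the supposed algorithm for the time allowed by margin (4). Accept exactly when it returns a $\theta$ for which more than a $1/L$ fraction of the edges are peaked. This condition can be checked in polynomial time.

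If the formula is satisfiable, the dataset is separable, so the algorithm succeeds and (6) forces acceptance. If it is unsatisfiable, Lemma 3 rules out acceptance. This decides 3SAT in polynomial time, with one-sided error if the algorithm is randomized. ∎

## A3. Running Time

*Proof of Proposition 3(1).* We search a tree of weight vectors breadth first, starting from $\theta=0$. At each node, choose a highest-scoring anchor $w_o$ of every object $o$. If all chosen anchors score strictly above all other anchors, then $\mathrm{AP}=1$ and we stop.

Otherwise, some object $o$ and unchosen anchor $j$ satisfy $s_j\ge s_{w_o}$. Put $J=\{j\}$ if $j$ is negative, and $J=\{j,w_{o'}\}$ if $j$ belongs to object $o'$. Every member of $J$ scores at least as high as every anchor of $o$, and at least one member of $J$ is not a winner.

Create a child $\theta+f_i-f_{j'}$ for each anchor $i$ of $o$ and each $j'\in J$. There are at most $2K$ children. In each, $\langle\theta,f_i-f_{j'}\rangle\le0$, so $\|\theta\|^2$ grows by at most $4$. In at least one, $i$ is a winner and $j'$ is not, so $\langle\theta^*,\theta\rangle$ grows by at least $\gamma$.

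After following such children for $t$ steps, we have $\gamma t\le\|\theta\|\le2\sqrt t$. This is the usual perceptron bound, and it shows that the search stops by depth $4/\gamma^2$. ∎

*Proof of Proposition 3(2).* In Appendix A2, equation (4) gives $1/\gamma^2=O(N)\le m^{1+o(1)}$. Hence $(1/\gamma)^{2-\delta}=o(m)$, and the reduction would decide 3SAT in time $2^{o(m)}$. ∎

## A4. Nonlinear Heads

### A4.1. Guarantee of the Binarized Head

**Lemma 4.** *Suppose there is no NMS and each object has at most $k$ anchors. If the positives are ranked first, in uniformly random order, then $\mathbb E\,\mathrm{AP}\ge\ln2/\sqrt k$.*

*Proof.* Let object $o$ have $k_o$ anchors, and put $F=\sum_ok_o$. Extend $T$ linearly between integers, with $T(x)=n$ for $x\ge F$. On $[t_j-1,t_j]$ we have $T'=1$ and $T(x)/x\le j/t_j$. Elsewhere $T'=0$. Integration by parts gives

$$n\,\mathrm{AP}\ge\int_0^\infty\frac{T(x)T'(x)}x\,dx=\int_0^\infty\frac{T(x)^2}{2x^2}\,dx.\tag{7}$$

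Put $p=k_o/F$. The first $t$ anchors miss object $o$ with probability at most $(1-p)^t$. At $x=t+r$ with $r\in[0,1]$, the linear interpolation of this bound is $(1-p)^t(1-rp)\le e^{-px}$. Hence

$$\mathbb ET(x)\ge\sum_o\big(1-e^{-k_ox/F}\big)\ge\max\Big\{n\big(1-e^{-x/F}\big),\ \frac Fk\big(1-e^{-kx/F}\big)\Big\}.$$

The first entry of the maximum uses $k_o\ge1$. The second uses $k_o\le k$ and concavity.

Apply Jensen's inequality to (7), and use $\int_0^\infty(1-e^{-ax})^2/(2x^2)\,dx=a\ln2$. This gives

$$\mathbb E\,\mathrm{AP}\ge\ln2\cdot\max\Big\{\frac nF,\ \frac F{kn}\Big\}\ge\frac{\ln2}{\sqrt k}.\qquad∎$$

*Proof of Proposition 4(1).* The binarized head is a halfspace that classifies every training anchor correctly. To each halfspace, associate the set of images on which it misclassifies some anchor.

Any $m$ images contain at most $md$ anchors, on which halfspaces produce at most $(md+1)^{d+1}$ patterns. These sets of images therefore have VC dimension $O(d\log d)$, as in [16]. By the bound for consistent learners [15], with probability at least $1-1/d$, every such set that avoids the training sample has measure $O(d^{1-c}\log^2d)$.

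Since $c\ge3$, all anchors of all $d$ test images are classified correctly with probability $1-O(\log^2d/d)$. This event is independent of the tie-breaking, and Lemma 4 applies on it. ∎

The same VC bound applies to the model of Proposition 3(1), with a threshold that accepts exactly one anchor per object and no negatives. That exponential-time learner has test AP $1-o(1)$, so the barrier below is computational.

### A4.2. Matching Hardness

*Proof of Proposition 4(2).* Take $P$ and $\ell$ from the assumption with $a=c+1$. The predicate $P$ must be balanced, since otherwise counting ones would distinguish the two distributions.

Put $q=2^\ell$ and $C_c=30\sqrt q$. If $k<4q$, then $C_c/\sqrt k>1$ and there is nothing to prove. Otherwise choose a power of two $\rho<1$ with

$$\sqrt{q/k}\le\rho<2\sqrt{q/k}.$$

Suppose an efficient learner always has test AP at least $C_c/\sqrt k$, which exceeds $15\rho$. We use it to build a distinguisher.

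**Images.** Let $d=2N$, with basis vectors $e_{i,b}$ for $i\in[N]$ and $b\in\{0,1\}$. For a tuple $S$ and a pattern $\alpha\in\{0,1\}^\ell$, define

$$f(S,\alpha)=-\frac1\ell\sum_{r=1}^\ell e_{S_r,\,1-\alpha_r}.$$

Each image has one object, and all its anchors have that object's box. Draw a uniform tuple $S$ and include the $q$ *candidates* $f(S,\alpha)$, one for each $\alpha$.

With probability $\rho$, call the object *large* and add $k-q$ *decoys*. For each decoy, take a fresh input pair $(S',b')$, draw $\alpha'$ uniformly subject to $P(\alpha')\ne b'$, and use the features $f(S',\alpha')$.

**Test.** Generate $d^c$ training images and $d$ test images. Run the learner and its head within their time bounds, using score $0$ on failure, and compute the AP on the test images. Repeat this $1/\rho$ times with fresh pairs. Accept if some run has $\mathrm{AP}>14\rho$. The test uses $O(N^c)$ pairs, which is at most $N^{c+1}$ for large $N$.

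**Pseudorandom input.** Fix the seed $w$ and let $\theta^*=N^{-1/2}\sum_ie_{i,w_i}$. Then

$$\langle\theta^*,f(S,\alpha)\rangle=-\frac{\operatorname{dist}(\alpha,w_S)}{\ell\sqrt N},$$

where dist is Hamming distance. Exactly one candidate of each object scores $0$. No decoy does, because $P(\alpha')\ne P(w_{S'})$.

The margin is thus $1/(\ell\sqrt N)$, and for large $N$ the images come from a task of size $d$. As $\mathbb E\,\mathrm{AP}\ge15\rho$ and $\mathrm{AP}\le1$, each run exceeds $14\rho$ with probability at least $\rho$. The runs are independent given $w$, so the test accepts with probability at least $1-1/e$.

**Random input.** The test images are now independent of the head, so fix the head. Since $P$ is balanced, the decoys come from independent uniform pairs $(S',\alpha')$.

Index the candidates of each image as $f(S,\alpha_0\oplus\alpha)$, with $\alpha_0$ drawn uniformly for that image. This divides the test candidates into $q$ families, one for each $\alpha$. Each family comes from $d$ independent uniform pairs.

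Attach an independent uniform tie-breaker to every score. Define the *quantile* of a scored anchor as the probability that an independent scored anchor, built from a uniform pair, precedes it. Almost surely, every prefix of the ranking consists of the anchors with quantile at most some $p$. The quantiles are independent and uniform on $[0,1]$ among the decoys, and also within each candidate family.

Let $B$ be the number of large test objects, and put $\xi=\rho/(2q)$. By Chebyshev's inequality and (2), with probability $1-o(1)$ uniformly over heads, the following hold for all $p$:

- $\rho d/2\le B\le2\rho d$;
- at most $qd(p+\xi)$ candidates have quantile at most $p$;
- at least $B(k-q)(p-\xi)$ decoys have quantile at most $p$.

Since $B(k-q)\ge\rho dk/4$, a prefix of length $t$ has $p\le4t/(\rho dk)+\xi$. Every detected object is large or has a candidate in the prefix. Using $q/k\le\rho^2$, we obtain

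$$T(t)\le2\rho d+qd(p+\xi)\le\frac{4q}{\rho k}\,t+3\rho d\le4\rho t+3\rho d.$$

The second bound of Lemma 1, with $n=d$, gives $\mathrm{AP}\le14\rho$. The number of runs is constant, so the test accepts with probability $o(1)$.

The distinguishing advantage is at least $1-1/e-o(1)>1/3$, contradicting the assumption. ∎
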